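\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ua}{\mathsf{a}}
\newcommand{\ub}{\mathsf{b}}
\newcommand{\uu}{\mathsf{u}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\title{Singular Value Crossings and the Norm Problem\\ for Super-Identical Pseudospectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine, to within a factor $\sqrt2$ asymptotically, how accurately the singular values of all the shifts $A-z\,\Id$ of an $N\times N$ matrix predict the norms of the functions of $A$.
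Fortier Bourque and Ransford proved that $\|p(A)\|\le\sqrt N\,\|p(B)\|$ for every polynomial $p$ when $A$ and $B$ share these singular values.
Whether the factor has to grow with $N$ was left open.
We show that it has to grow like $\sqrt N$: for every entire function that is not affine, including $z^2$ and $e^z$, no factor below $\sqrt{\lfloor N/2\rfloor}$ is valid.
The order $\sqrt N$ persists for every holomorphic function that is not fractional linear.
For spectral projections of rank $r$, the best factor is exactly $\sqrt{\min(r,N-r)}$.
The proof perturbs a matrix whose singular value branches cross, and it uses the fact that the crossings register only the moduli of a weak coupling.
We also obtain ratios of order $\sqrt N/\log N$ with any prescribed eigenvalues and of order $N^{1/4}$ for the peak of the powers of a stable matrix.
Finally, we show that the upper bound $\sqrt{N-2}$ of Ransford and Walsh is not sharp for any $N\ge5$.

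\medskip\noindent
{\bf Keywords}~ Singular Values, Perturbation Theory, Pseudospectra, Matrix Functions
\end{abstract}

\section{Introduction}
\label{sec:intro}

The eigenvalues of a non-normal matrix say little about the size of its powers.
A standard remedy is to examine the singular values of the shifted matrices $A-z\,\Id$.
The sublevel sets of the smallest one are the {\em pseudospectra} of $A$, which are widely used to predict transient growth and the convergence of iterations \cite{TE}.
The same family appears in deep learning, where the shift is the strength of a skip connection and the singular values govern the local shape of the loss \cite{RBB}.

How much of the behavior of a matrix do these singular values capture?
The smallest one alone captures surprisingly little.
Greenbaum and Trefethen \cite{GT} found matrices with identical pseudospectra and different norms.
Ransford and Raouafi \cite{RRa} showed that $\|f(A)\|/\|f(B)\|$ is unbounded over $6\times6$ pairs with identical pseudospectra, for every holomorphic $f$ that is not fractional linear.

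Fortier Bourque and Ransford \cite{FBR} proposed to keep all of the singular values.
Two $N\times N$ matrices have {\em super-identical pseudospectra}, written $A\sim B$, if
\begin{equation}\label{eq:sip}
  s_j(A-z\,\Id)=s_j(B-z\,\Id)\qquad(z\in\C,\ 1\le j\le N).
\end{equation}
Let $\Gamma_N$ be the smallest constant such that
\begin{equation}\label{eq:Gamma}
  \|p(A)\|\le\Gamma_N\,\|p(B)\|
\end{equation}
for all such pairs and all polynomials $p$.
It is shown in \cite{FBR} that $\Gamma_N\le\sqrt N$, that $\Gamma_N=1$ for $N\le3$, and that $\Gamma_4>1$.
The optimality of $\sqrt N$ is left open there.
Pal and Yakubovich \cite[Section~5.3]{PY} record that it is not even known whether a bound independent of $N$ holds.
Ransford and Rostand \cite{RRo} gave a $4\times4$ pair with simple eigenvalues and $\|A^2\|\ne\|B^2\|$.
The strongest results we are aware of are those of Ransford and Walsh \cite{RW}, which yield
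\begin{equation}\label{eq:old}
  \sqrt2\le\Gamma_N\le\sqrt{N-2}\qquad(N\ge4).
\end{equation}

In this paper we prove that {\em there is no dimension-free bound, and $\sqrt N$ is the true order of growth}.
Theorems~\ref{thm:entire} and~\ref{thm:upper} give, for all $N\ge2$,
\begin{equation}\label{eq:new}
  \lfloor N/2\rfloor\ \le\ \Gamma_N^2\ \le\ N-\tfrac13\sqrt N+\tfrac18\log N+1 .
\end{equation}
The lower bound is exact for $N=2,3,4$, and it is approached already with $p(z)=z^2$.

The singular values of shifts are also studied perturbatively by Riedi, Balestriero and Baraniuk \cite{RBB}.
They treat the squared singular values of $M+\rho\,\Id$ as eigenvalue branches of a polynomial family of symmetric matrices.
They isolate the {\em crossings} of the branches with a discriminant and apply perturbation theory between the crossings.
They also use the fact that multiplication by a diagonal matrix of signs has no effect on the branches.

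We apply perturbation theory at the crossings instead.
We design a $2n\times2n$ matrix with two families of branches and $n^2$ crossings, and we couple the two families by a small $n\times n$ matrix $C$.
The design ensures that all of the singular values (\ref{eq:sip}) are determined by one real number per crossing.
To leading order these numbers are multiples of $|C[j,k]|^2$.
We may therefore change the phases of $C$ entry by entry, subject to one symmetry, and restore the singular values {\em exactly} by a small correction of the moduli.
This replaces the all-ones matrix, of norm $n$, by a Fourier matrix, of norm $\sqrt n$.
The square of the full matrix detects the difference.

Three further conclusions come out of the same framework.
First, holomorphic functions obey a dichotomy: the best constant for a given $f$ is at most $1$ if $f$ is fractional linear, and of order $\sqrt N$ otherwise (Theorem~\ref{thm:dichotomy}).
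Second, for spectral projections, whose norms are the condition numbers of clusters of eigenvalues, we find the best constant for every size and every rank (Theorem~\ref{thm:proj}).
Third, the ratio grows like a power of $N$ even if the eigenvalues are required to be simple (Theorem~\ref{thm:simple}), or if one compares only the peaks $\sup_m\|A^m\|$ (Theorem~\ref{thm:peak}).

Section~\ref{sec:background} collects the known results that we use.
Section~\ref{sec:layers} introduces two-layer matrices and computes their singular values.
Section~\ref{sec:crossings} contains the perturbation argument, and Section~\ref{sec:phases} derives the main lower bounds from it.
Section~\ref{sec:conjugate} treats prescribed eigenvalues and transient growth.
Section~\ref{sec:upper} improves the upper bound, and Section~\ref{sec:conclusions} lists what remains open.

\section{Background}
\label{sec:background}

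\subsection{Notation}

{\bf Matrices.}
The entries of $A$ are $A[j,k]$.
Its transpose is $A^T$, its adjoint is $A^*$, and its entrywise conjugate is $\overline A$.
The entrywise product is $A\circ B$.
We write $A-z$ for $A-z\,\Id$, and $\im$ for the imaginary unit.
Logarithms are natural unless a base is shown.

\medskip\noindent{\bf Singular values.}
These are ordered as $s_1\ge\dots\ge s_N$.
The operator norm is $\|A\|=s_1(A)$, and the Frobenius norm is given by $\|A\|_F^2=\sum_j s_j(A)^2$.
We will use Weyl's inequality \cite[Chapter~III]{Bhatia}
\begin{equation}\label{eq:weyl}
  s_{j+k-1}(A+B)\le s_j(A)+s_k(B).
\end{equation}

\noindent{\bf Reversal.}
The permutation matrix $R$ reverses the order of the coordinates.
A matrix $C$ is {\em centrosymmetric} if $RCR=C$.

\medskip\noindent{\bf Best constants.}
Let $f$ be holomorphic on a nonempty open set $\Omega\subset\C$.
We denote by $\Gamma_N(f)$ the smallest nonnegative constant with $\|f(A)\|\le\Gamma_N(f)\|f(B)\|$ for all $N\times N$ pairs $A\sim B$ with eigenvalues in $\Omega$.

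\subsection{Quantities determined by the singular values of the shifts}

The basic result is from \cite{FBR}; we recall its short proof.

\begin{prop}[Fortier Bourque and Ransford]
\label{prop:FBR}
Let $A\sim B$. Then
\begin{equation}\label{eq:pencil}
  \det(x_0+x_1A+x_2A^*+x_3A^*A)=\det(x_0+x_1B+x_2B^*+x_3B^*B)
\end{equation}
for all $x_0,\dots,x_3\in\C$.
Moreover, $A$ and $B$ have the same characteristic polynomial, and $\|p(A)\|_F=\|p(B)\|_F$ for every polynomial $p$.
\end{prop}

By Hermite interpolation at the common eigenvalues, the last statement extends to holomorphic $f$, and $\Gamma_N(f)\le\Gamma_N\le\sqrt N$.

\begin{proof}
The function $\det((A^*-\bar z)(A-z)-t)$ is the same for $A$ and $B$.
It is a polynomial in $z,\bar z,t$, so we may replace $\bar z$ by an independent variable $w$.
This gives (\ref{eq:pencil}) for $x_3=1$, and homogeneity gives the rest.
The value at $t=0$ determines the characteristic polynomial.
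The logarithmic derivative at $t=0$ is $-\tr[(A-z)^{-1}(A^*-w)^{-1}]$.
Cauchy's formula in $z$ and $w$ recovers $\tr[p(A)p(A)^*]$ from it.
\end{proof}

We call $f$ {\em fractional linear} if $f(z)=(az+b)/(cz+d)$ with $cz+d\ne0$ on $\Omega$.
Constants are included.

\begin{cor}
\label{cor:mobius}
If $f$ is fractional linear and $A\sim B$ have their eigenvalues in $\Omega$, then $f(A)$ and $f(B)$ have the same singular values.
\end{cor}

\begin{proof}
We have
\[
  |\det(cA+d)|^2\det\big(f(A)^*f(A)-t\big)=\det\big((aA+b)^*(aA+b)-t\,(cA+d)^*(cA+d)\big).
\]
Both the right-hand side and the nonzero factor $|\det(cA+d)|^2$ are values of (\ref{eq:pencil}).
\end{proof}

The next statement combines Lemma~4.1 and Theorem~1.1 of \cite{RW}.
It is needed only in Section~\ref{sec:upper}.

\begin{prop}[Ransford and Walsh]
\label{prop:RW}
Let $N\ge4$.

\noindent(i) If $A\sim B$ and $p$ is a polynomial, then the tuples $x_j=s_j(p(A))^2$ and $y_j=s_j(p(B))^2$ have the same elementary symmetric functions of degrees $1$, $N-1$ and $N$.

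\noindent(ii) Any two nonnegative $N$-tuples with this property satisfy $\max_jx_j\le(N-2)\max_jy_j$.
If equality holds then, up to order, $x=c\,(N-2,0,\dots,0)$ and $y=c\,(1,\dots,1,0,0)$ for some $c\ge0$.
\end{prop}

\section{Singular Values of Two-Layer Matrices}
\label{sec:layers}

All of our examples consist of two layers of small blocks joined by a matrix of weights.
In this section we show that the singular values of the shifts depend on each block through a single positive function.

\subsection{Units and weights}

A {\em unit} of size $\ell$ is a pair $\uu=(J,v)$, where $J$ is an $\ell\times\ell$ matrix and $v\in\C^\ell$ is nonzero.
Its eigenvalues are those of $J$.
Its {\em response} is
\begin{equation}\label{eq:response}
  \phi_\uu(z,\sigma)=\sigma\,v^*\big((J-z)(J-z)^*+\sigma^2\big)^{-1}v>0
  \qquad(z\in\C,\ \sigma>0).
\end{equation}
The {\em scalar unit} $\alpha\in\C$ is the pair $(\alpha,1)$.

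Fix a first layer of units $\uu'_k=(J'_k,v'_k)$ and a second layer of units $\uu_j=(J_j,v_j)$, with $1\le j,k\le n$.
For an $n\times n$ matrix of {\em weights} $W$, set
\begin{equation}\label{eq:AW}
  A(W)=\begin{pmatrix}L_1&0\\K(W)&L_2\end{pmatrix},
  \qquad L_1=\bigoplus_k (J'_k)^T,\qquad L_2=\bigoplus_jJ_j,
\end{equation}
where the $(j,k)$ block of $K(W)$ is $W[j,k]\,v_j(v'_k)^T$.

\subsection{Singular values of the shifts}

\begin{lem}[Reduction]
\label{lem:reduction}
Let $z\in\C$ and $\sigma>0$.
Let $\Phi_1$ and $\Phi_2$ be the diagonal matrices of the responses of the first and second layers, and write $X_1=L_1-z$ and $X_2=L_2-z$.
Then $A=A(W)$ satisfies
\begin{equation}\label{eq:reduction}
  \frac{\det\big((A-z)^*(A-z)+\sigma^2\big)}{\det(X_1^*X_1+\sigma^2)\,\det(X_2^*X_2+\sigma^2)}
  =\det(\Id+\Phi_1W^*\Phi_2W).
\end{equation}
\end{lem}

The denominator does not involve $W$.
Hence $A(W)\sim A(W')$ as soon as the right-hand side is the same for $W$ and $W'$, for all $z$ and $\sigma$.

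\begin{proof}
Write $K=K(W)=Y_2WY_1$ with $Y_1=\bigoplus_k(v'_k)^T$ and $Y_2=\bigoplus_jv_j$. Then
\[
  (A-z)^*(A-z)+\sigma^2=
  \begin{pmatrix}X_1^*X_1+\sigma^2+K^*K&K^*X_2\\X_2^*K&X_2^*X_2+\sigma^2\end{pmatrix}.
\]
Since $\Id-X_2(X_2^*X_2+\sigma^2)^{-1}X_2^*=\sigma^2(X_2X_2^*+\sigma^2)^{-1}$, the Schur complement of the lower right block is
\[
  X_1^*X_1+\sigma^2+\sigma\,Y_1^*W^*\Phi_2WY_1 .
\]
Factor out $X_1^*X_1+\sigma^2$ and use $\det(\Id+PQ)=\det(\Id+QP)$.
This gives (\ref{eq:reduction}) with the diagonal matrix $\sigma Y_1(X_1^*X_1+\sigma^2)^{-1}Y_1^*$ in place of $\Phi_1$.
Its entry for a unit $(J,v)$ is
$\sigma v^T\big(\overline{(J-z)}\,(J-z)^T+\sigma^2\big)^{-1}\overline v$.
Transposing this scalar turns it into (\ref{eq:response}).
\end{proof}

\noindent{\bf Example 1.}
Let both layers consist of the scalar units $0$ and $1$, with responses $\phi$ and $\psi$.
For $0\le t\le\pi/4$ choose $u_t\in\C$ with $|u_t|=1$ and $2\,{\rm Re}\,u_t=\cos t\sin t$, and set
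\[
  A_t=\begin{pmatrix}0&0&0&0\\0&1&0&0\\1&\cos t&0&0\\ \sin t&u_t&0&1\end{pmatrix}.
\]
Here $|\det W|=|u_t-\cos t\sin t|=1$.
The right-hand side of (\ref{eq:reduction}) is therefore $1+\phi^2+\psi^2+\phi\psi+\phi^2\psi^2$ for every $t$, and all of the $A_t$ have super-identical pseudospectra.
The spectral projection $3A_t^2-2A_t^3$ has norm $\sqrt{1+\cos^2t}$, so no two of them are unitarily equivalent.
Section~\ref{sec:crossings} provides this kind of freedom in every dimension.

\subsection{Functions of a two-layer matrix}

For units $\uu=(J,v)$ and $\uu'=(J',v')$ with eigenvalues in $\Omega$, define
\begin{equation}\label{eq:divdiff}
  f[\uu,\uu']=\frac1{2\pi\im}\oint f(\zeta)\,(\zeta-J)^{-1}v\,\big((\zeta-J')^{-1}v'\big)^T\,d\zeta,
\end{equation}
where the contour is that of the holomorphic functional calculus.
Note that $f[\uu',\uu]=f[\uu,\uu']^T$.
For scalar units this is the divided difference $f[\alpha,\beta]=(f(\alpha)-f(\beta))/(\alpha-\beta)$, with $f[\alpha,\alpha]=f'(\alpha)$.

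\begin{lem}[Large Weights]
\label{lem:large}
Let $K_f(W)$ be the matrix whose $(j,k)$ block is $W[j,k]\,f[\uu_j,\uu'_k]$.
Let $\Lambda$ be a diagonal matrix, possibly empty, with entries in $\Omega$. Then
\[
  \lim_{\gamma\to\infty}\gamma^{-1}\big\|f\big(A(\gamma W)\oplus\Lambda\big)\big\|=\|K_f(W)\|.
\]
\end{lem}

The summand $\Lambda$ serves to adjust the dimension, since $A\sim B$ implies $A\oplus\Lambda\sim B\oplus\Lambda$.

\begin{proof}
The lower left block of $(\zeta-A(\gamma W))^{-1}$ is $\gamma(\zeta-L_2)^{-1}K(W)(\zeta-L_1)^{-1}$.
Hence the lower left block of $f(A(\gamma W))$ is $\gamma K_f(W)$.
The other blocks do not depend on $\gamma$.
\end{proof}

\section{Perturbation of the Singular Values at Their Crossings}
\label{sec:crossings}

When only two different units occur, the right-hand side of (\ref{eq:reduction}) is a polynomial in two responses.
We first study the polynomial that will arise.
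Let
\[
  d_j=j-\frac{n+1}2,\qquad D=\diag(d_1,\dots,d_n),\qquad \pi_j=\prod_{l\ne j}(d_l-d_j)\ne0,
\]
so that $RDR=-D$.
For an $n\times n$ matrix $C$, set
\begin{equation}\label{eq:Q}
  Q_C(x,y)=\det\begin{pmatrix}D-x&C\\C^*&D-y\end{pmatrix}.
\end{equation}
The zero set of $Q_0$ is a grid of $2n$ lines.
Its {\em crossings} are the $n^2$ points $(d_j,d_k)$.

\begin{lem}[Crossings]
\label{lem:crossings}
(i) The polynomial $Q_C$ is determined by the $n^2$ real numbers $Q_C(d_j,d_k)$.

\noindent(ii) For real $\eps$ we have
\begin{equation}\label{eq:gap}
  Q_{\eps C}(d_j,d_k)=-\pi_j\pi_k\,\eps^2\Big(|C[j,k]|^2+\eps^2E_{jk}(\eps,C)\Big),
\end{equation}
where $E_{jk}$ is a real polynomial in $\eps$ and in the real and imaginary parts of the entries of $C$.

\noindent(iii) We have $Q_{RCR}(x,y)=Q_C(-x,-y)$.
\end{lem}

\begin{proof}
The matrix in (\ref{eq:Q}) is Hermitian for real $x$ and $y$, so $Q_C$ is real there.
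Expand the determinant over permutations.
For some $m$, a nonzero term contains $m$ entries of $C$, $m$ entries of $C^*$, and $n-m$ diagonal entries from each of $D-x$ and $D-y$.

The term with $m=0$ is $Q_0$, which vanishes at the crossings.
Thus $Q_C-Q_0$ has degree at most $n-1$ in each variable, and Lagrange interpolation on the grid gives (i).

The terms with $m=1$ come from transpositions and equal
\[
  -|C[a,b]|^2\prod_{l\ne a}(d_l-x)\prod_{l\ne b}(d_l-y).
\]
At $(d_j,d_k)$ only the term with $(a,b)=(j,k)$ survives.
After replacing $C$ by $\eps C$, the terms with $m\ge2$ are divisible by $\eps^4$.
This proves (ii).

Conjugation by $R\oplus(-R)$ turns the matrix defining $Q_C(-x,-y)$ into the negative of the matrix defining $Q_{RCR}(x,y)$.
Since the size $2n$ is even, (iii) follows.
\end{proof}

\begin{thm}[Invisible Phases]
\label{thm:phases}
Let $U$ and $V$ be centrosymmetric $n\times n$ matrices whose entries all have modulus $1$.
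For all sufficiently small $\eps>0$ there are centrosymmetric matrices $V_\eps$ such that
\[
  Q_{\eps V_\eps}=Q_{\eps U}\qquad\mbox{and}\qquad\lim_{\eps\to0}V_\eps=V .
\]
If $V$ is real, then so is $V_\eps$.
\end{thm}

It is classical that the Hermitian determinantal representations of a smooth real plane curve come in tori \cite{Vinnikov}.
Determinants of the form (\ref{eq:Q}) are also the spectral curves of well-known isospectral flows \cite{AHH}.
Theorem~\ref{thm:phases} is an elementary weak-coupling version of that picture, in which the phases of the entries serve as coordinates.

\begin{proof}
For a real $n\times n$ matrix $r$, let
\[
  \Psi(\eps,r)[j,k]=\frac{Q_{\eps\,r\circ V}(d_j,d_k)-Q_{\eps U}(d_j,d_k)}{-\pi_j\pi_k\,\eps^2}.
\]
By (\ref{eq:gap}), $\Psi$ extends to a polynomial map $\mathbb R\times\mathbb R^{n\times n}\to\mathbb R^{n\times n}$ with $\Psi(0,r)[j,k]=r[j,k]^2-1$.
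Let $r_o$ be the all-ones matrix.
Then $\Psi(0,r_o)=0$, and the derivative in $r$ at this point is twice the identity.
By the Implicit Function Theorem, for small $\eps$ the equation $\Psi(\eps,r)=0$ has a unique solution $r_\eps$ in a fixed neighborhood of $r_o$, and $r_\eps\to r_o$.
Set $V_\eps=r_\eps\circ V$.
Lemma~\ref{lem:crossings}(i) gives $Q_{\eps V_\eps}=Q_{\eps U}$.

It remains to check the symmetry.
We have $RV_\eps R=(Rr_\eps R)\circ V$, and by Lemma~\ref{lem:crossings}(iii)
\[
  Q_{\eps RV_\eps R}(x,y)=Q_{\eps V_\eps}(-x,-y)=Q_{\eps U}(-x,-y)=Q_{\eps U}(x,y).
\]
So $Rr_\eps R$ is also a solution, and it also tends to $r_o$.
Uniqueness gives $Rr_\eps R=r_\eps$ for small $\eps$.
\end{proof}

We now realize $Q_C$ by a two-layer matrix.
The eigenspaces of $R$ for $+1$ and $-1$ have dimensions $n_+=\lceil n/2\rceil$ and $n_-=\lfloor n/2\rfloor$.
The matrix $D$ maps each into the other, and a centrosymmetric $C$ preserves both.
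In real orthonormal bases of these spaces,
\begin{equation}\label{eq:split}
  D=\begin{pmatrix}0&G^*\\G&0\end{pmatrix},\qquad
  C=\begin{pmatrix}C_+&0\\0&C_-\end{pmatrix},
\end{equation}
where $G$ is a real $n_-\times n_+$ matrix with $\|G\|\le n$.

Let $\ua$ and $\ub$ be two units.
The first layer consists of $n_+$ copies of $\ua$ followed by $n_-$ copies of $\ub$.
The second layer consists of $n_-$ copies of $\ua$ followed by $n_+$ copies of $\ub$.
Thus each unit is used $n$ times.
For $\tau>0$, the weights are
\begin{equation}\label{eq:W}
  W_\tau(C)=\begin{pmatrix}\tau G&C_-\\C_+^*&\tau^{-1}G^*\end{pmatrix}.
\end{equation}

\begin{lem}
\label{lem:embed}
Let $C$ and $C'$ be centrosymmetric with $Q_C=Q_{C'}$.
Then $A(\gamma W_\tau(C))\sim A(\gamma W_\tau(C'))$ for all units $\ua,\ub$ and all $\gamma,\tau>0$.
\end{lem}

Note that the hypothesis does not involve $\ua$, $\ub$, $\gamma$ or $\tau$.
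These can therefore be chosen after $\eps$ has been fixed in Theorem~\ref{thm:phases}.

\begin{proof}
Write $W=W_\tau(C)$, $\phi=\phi_\ua$ and $\psi=\phi_\ub$, and put
\[
  \Phi=\Phi_1\oplus\Phi_2,\qquad \Sigma=\begin{pmatrix}0&W^*\\W&0\end{pmatrix}.
\]
A Schur complement gives
\[
  \det(\Id+\gamma^2\Phi_1W^*\Phi_2W)=\det(\Id+\im\gamma\Phi\Sigma)
  =\det(\im\gamma\Phi)\,\det\big(\Sigma-\im(\gamma\Phi)^{-1}\big).
\]
The coordinates fall into four groups, of sizes $n_+,n_-,n_-,n_+$.
List these groups in the order $1,3,4,2$.
By (\ref{eq:split}) and (\ref{eq:W}), the matrices $\Phi$ and $\Sigma$ become
\[
  \begin{pmatrix}\phi\,\Id&0\\0&\psi\,\Id\end{pmatrix}
  \qquad\mbox{and}\qquad
  \begin{pmatrix}\tau D&C\\C^*&\tau^{-1}D\end{pmatrix}.
\]
Multiply $\Sigma-\im(\gamma\Phi)^{-1}$ on both sides by $\tau^{-1/2}\Id\oplus\tau^{1/2}\Id$, which has determinant $1$.
We obtain
\begin{equation}\label{eq:embed}
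  \det(\Id+\gamma^2\Phi_1W^*\Phi_2W)=(-\gamma^2\phi\psi)^n\,
  Q_C\Big(\frac{\im}{\gamma\tau\phi},\frac{\im\tau}{\gamma\psi}\Big).
\end{equation}
The claim follows from Lemma~\ref{lem:reduction}.
\end{proof}

For scalar units $\alpha$ and $\beta$, the substitution $\sigma=\im s$ turns the arguments of $Q_C$ in (\ref{eq:embed}) into
\[
  x=\frac{|\alpha-z|^2-s^2}{\gamma\tau s},\qquad y=\frac{\tau(|\beta-z|^2-s^2)}{\gamma s}.
\]
Each line $x=d_j$ or $y=d_k$ of the grid is thus a singular value branch $s=s(z)$ of the uncoupled matrix.

\section{Changing the Phases of the Weights Changes the Norm by a Factor of Order $\sqrt N$}
\label{sec:phases}

In this section we choose the units so that $f$ suppresses the diagonal blocks of (\ref{eq:W}) and retains the blocks that contain $C$.
The following criterion reduces this to an inequality between divided differences.

\begin{prop}
\label{prop:criterion}
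Let $f$ be holomorphic on $\Omega$, and let $\ell\ge2$.
Assume that for every $\delta>0$ there are units $\ua,\ub$, with eigenvalues in $\Omega$ and sizes adding up to $\ell$, such that
\begin{equation}\label{eq:criterion}
  \|f[\ua,\ua]\|\,\|f[\ub,\ub]\|<\delta^2\,\|f[\ua,\ub]\|^2 .
\end{equation}
Let $n\ge1$ and $0<\theta<1$, and let $\Lambda$ be as in Lemma~\ref{lem:large}.
Then there are $n\ell\times n\ell$ matrices $A\sim B$, built from $n$ copies each of two such units, with
\[
  \|f(A\oplus\Lambda)\|>\theta\sqrt n\,\|f(B\oplus\Lambda)\|.
\]
In particular, $\Gamma_N(f)\ge\sqrt{\lfloor N/\ell\rfloor}$.
\end{prop}

\begin{proof}
We choose the parameters in three steps.

{\em (i) The coupling.}
Let $U[j,k]=1$ and $V[j,k]=\exp(2\pi\im\,d_jd_k/n)$.
Both matrices are centrosymmetric, because $d_{n+1-j}=-d_j$.
We have $\|U\|=n$, while $VV^*=n\,\Id$ gives $\|V\|=\sqrt n$.
By Theorem~\ref{thm:phases} we can fix $\eps>0$ with $Q_{\eps V_\eps}=Q_{\eps U}$ and $n>\theta\sqrt n\,\|V_\eps\|$.
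Then fix $\delta>0$ so small that
\begin{equation}\label{eq:margin}
  \eps n-\delta n>\theta\sqrt n\,\big(\eps\|V_\eps\|+\delta n\big).
\end{equation}

{\em (ii) The units.}
Take $\ua,\ub$ as in (\ref{eq:criterion}), and let $\mu=\|f[\ua,\ub]\|=\|f[\ub,\ua]\|>0$.
By (\ref{eq:criterion}) there is $\tau>0$ with
\[
  \tau\|f[\ua,\ua]\|\le\delta\mu\qquad\mbox{and}\qquad\tau^{-1}\|f[\ub,\ub]\|\le\delta\mu .
\]
For centrosymmetric $C$ we have
\[
  K_f(W_\tau(C))=
  \begin{pmatrix}\tau G\otimes f[\ua,\ua]&C_-\otimes f[\ua,\ub]\\
  C_+^*\otimes f[\ub,\ua]&\tau^{-1}G^*\otimes f[\ub,\ub]\end{pmatrix}.
\]
The off-diagonal part has norm $\mu\max(\|C_+\|,\|C_-\|)=\mu\|C\|$.
The diagonal part has norm at most $\mu\delta n$.
Therefore (\ref{eq:margin}) implies
\[
  \|K_f(W_\tau(\eps U))\|>\theta\sqrt n\,\|K_f(W_\tau(\eps V_\eps))\|.
\]

{\em (iii) The scale.}
Let $A=A(\gamma W_\tau(\eps U))$ and $B=A(\gamma W_\tau(\eps V_\eps))$.
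Lemma~\ref{lem:embed} gives $A\sim B$ for every $\gamma>0$.
Lemma~\ref{lem:large} gives the required inequality for large $\gamma$.
\end{proof}

\subsection{Polynomials and entire functions}

\begin{thm}[No Dimension-Free Bound]
\label{thm:entire}
Let $f$ be an entire function that is not affine. Then, for every $N\ge2$,
\[
  \Gamma_N\ge\Gamma_N(f)\ge\sqrt{\lfloor N/2\rfloor}.
\]
\end{thm}

For $f(z)=z^m$ with $m\ge2$, the scalar units $0$ and $1$ satisfy (\ref{eq:criterion}) for every $\delta$, since $f'(0)=0$ and $f[0,1]=1$.
The general case is only slightly longer.

\begin{proof}
We verify (\ref{eq:criterion}) with two scalar units, so that $\ell=2$.
If this fails, then there is $\delta>0$ such that
\[
  |f'(\alpha)f'(\beta)|\ge\delta^2\,|f[\alpha,\beta]|^2\qquad(\alpha,\beta\in\C).
\]
A zero of $f'$ would force $f$ to be constant, so $f'$ has no zeros.
For fixed $\beta$, the function $\alpha\mapsto f[\alpha,\beta]^2/(f'(\alpha)f'(\beta))$ is then entire and bounded.
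By Liouville's theorem it equals its value at $\alpha=\beta$, which is $1$.
Hence $f[\alpha,\beta]$ never vanishes, and $f$ is injective.
An injective entire function is affine, a contradiction.
\end{proof}

\noindent{\bf Real matrices and skip connections.}
If $n$ is a power of $4$, we may take for $V$ a tensor power of the $4\times4$ matrix with $1$ on the diagonal and $-1$ elsewhere.
This matrix is real and centrosymmetric, and $VV^*=n\,\Id$.
Apply the construction to $f(z)=(1+z)^2$ with the scalar units $-1$ and $0$.
We obtain real linear residual layers $A+\rho\,\Id$ and $B+\rho\,\Id$ of width $N=2n$.
They have the same singular values at every skip strength $\rho$.
Yet, when each is applied twice with $\rho=1$, their gains differ by a factor that can be taken arbitrarily close to $\sqrt{N/2}$.

\subsection{Spectral projections}

Let $A\sim B$, and fix a set of their common eigenvalues with total algebraic multiplicity $r$, where $1\le r\le N-1$.
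Denote the corresponding spectral projections by $P_A$ and $P_B$.

\begin{thm}[Sharp Bound, Spectral Projections]
\label{thm:proj}
We have
\[
  \|P_A\|\le\sqrt{\min(r,N-r)}\;\|P_B\|,
\]
and the constant is the best possible for every $N$ and $r$.
\end{thm}

\begin{proof}
Let $n=\min(r,N-r)$.
A projection $P$ of rank $r$ is unitarily equivalent to $\left(\begin{smallmatrix}\Id&Z\\0&0\end{smallmatrix}\right)$ with $Z$ of size $r\times(N-r)$.
Then $\|P\|^2=1+\|Z\|^2$ and $\|P\|_F^2=r+\|Z\|_F^2$.
Proposition~\ref{prop:FBR} gives $\|Z_A\|_F=\|Z_B\|_F$, and so
\[
  \|P_A\|^2\le1+\|Z_B\|_F^2\le1+n\|Z_B\|^2\le n\|P_B\|^2 .
\]

For sharpness, let $f=0$ near $0$ and $f=1$ near $1$.
The scalar units $0$ and $1$ satisfy (\ref{eq:criterion}) for every $\delta$.
Apply Proposition~\ref{prop:criterion} with $\Lambda$ consisting of $r-n$ ones and $N-r-n$ zeros.
\end{proof}

\subsection{Arbitrary holomorphic functions}

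On a small disc, scalar units need not satisfy (\ref{eq:criterion}).
One unit of size $2$ removes this obstacle, except in the case covered by Corollary~\ref{cor:mobius}.
The result is the counterpart, for super-identical pseudospectra, of the theorem of Ransford and Raouafi \cite{RRa}.

\begin{thm}[Dichotomy]
\label{thm:dichotomy}
Let $f$ be holomorphic on a nonempty open set $\Omega$.
If $f$ is fractional linear, then $\Gamma_N(f)\le1$ for all $N$.
Otherwise,
\[
  \sqrt{\lfloor N/3\rfloor}\le\Gamma_N(f)\le\sqrt N\qquad\mbox{for all $N$.}
\]
\end{thm}

\begin{proof}
Only the lower bound is left to prove.
Fix $\beta_1\ne\beta_2$ in $\Omega$, and let $H$ be the symmetric $2\times2$ matrix with entries $f[\beta_j,\beta_k]$.
A complex quadratic form in two variables has a nontrivial zero, so there is $\xi\ne0$ with $\xi^TH\xi=0$.
Let $w(\alpha)=(f[\beta_1,\alpha],f[\beta_2,\alpha])^T$.

Suppose that $\xi^Tw(\alpha)=0$ for all $\alpha\in\Omega$.
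Clearing denominators gives
\[
  f(\alpha)\big(\xi_1(\alpha-\beta_2)+\xi_2(\alpha-\beta_1)\big)
  =\xi_1f(\beta_1)(\alpha-\beta_2)+\xi_2f(\beta_2)(\alpha-\beta_1).
\]
The affine factor on the left is not identically zero, because $\beta_1\ne\beta_2$.
If it has a zero in $\Omega$, then the right-hand side shares that zero and $f$ is constant.
In either case $f$ is fractional linear, which is excluded.

We may thus fix $\alpha\in\Omega$ with $\xi^Tw(\alpha)\ne0$.
Let $\ua$ be the scalar unit $\alpha$.
For an invertible $2\times2$ matrix $X$, let
\[
  \ub=\big(X\diag(\beta_1,\beta_2)X^{-1},\ X(1,1)^T\big).
\]
By (\ref{eq:divdiff}), $f[\ub,\ua]=Xw(\alpha)$ and $f[\ub,\ub]=XHX^T$.
Let $X$ tend to the matrix with rows $\xi^T$ and $0$.
Then $\|f[\ub,\ua]\|\to|\xi^Tw(\alpha)|>0$ and $f[\ub,\ub]\to0$, while $f[\ua,\ua]$ is fixed.
Hence Proposition~\ref{prop:criterion} applies with $\ell=3$.
\end{proof}

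\section{Influence of Conjugating the Weights on the Powers of a Matrix}
\label{sec:conjugate}

The matrices of the last section have eigenvalues of high multiplicity, since each unit is repeated $n$ times.
One change of phases remains invisible when all of the units are different.

\begin{lem}[Conjugation]
\label{lem:conj}
For any units and any weights, $A(W)\sim A(\overline W)$.
\end{lem}

\begin{proof}
The left-hand side of (\ref{eq:reduction}) is real, and so are $\Phi_1$ and $\Phi_2$.
Conjugating the right-hand side therefore replaces $W$ by $\overline W$ without changing its value.
\end{proof}

\subsection{Prescribed eigenvalues}

\begin{thm}[Any Spectrum]
\label{thm:simple}
Let $N\ge160$ and $\lambda_1,\dots,\lambda_N\in\C$.
There are $N\times N$ matrices $A\sim B$ with these eigenvalues, and an exponent $\ell\le\log_2N$, such that
\[
  \|A^\ell\|>\Big(\frac{\sqrt N}{2\log_2N}-1\Big)\|B^\ell\|.
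\]
\end{thm}

The proof exploits the fact that entrywise multiplication by $M/\overline M$ can have a large norm even when $M$ has low rank.
The same effect lies behind the failure of the norm version of Fuglede's theorem \cite{JW}.

\begin{proof}
Let $h$ be the largest even integer with $2^{h+1}(h+1)\le N$, and let $\ell=h+1$.
Then $h\ge4$, $h+3\le\log_2N$ and $N<2^{h+3}(h+3)$. Consequently
\begin{equation}\label{eq:h}
  \sqrt{2^{h+1}/h}>\sqrt N/(2\log_2N).
\end{equation}
Each layer will have $2^h$ units of size $\ell$, indexed by the sign vectors $\xi,\eta\in\{\pm1\}^h$.
Distribute the prescribed eigenvalues among the units, and place the remaining ones in $\Lambda$.

{\em (i) The units.}
Given $\ell$ eigenvalues and an invertible matrix $X$, there is a unit $(J,v)$ with these eigenvalues and $(v,Jv,\dots,J^{\ell-1}v)=X$.
Indeed, conjugate the companion matrix by $X$ and take $v=Xe_1$.
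For $f(z)=z^\ell$ and two such units,
\[
  f[\uu,\uu']=\sum_{a+b=\ell-1}J^av\,\big((J')^bv'\big)^T=XR\,(X')^T .
\]
Fix $\delta>0$ and put $M[\xi,\eta]=\xi^T\eta+\im\delta$.
In the second layer, let the invertible matrix $X_\xi$ tend to $e_1(\xi^T,\im\delta)$.
In the first layer, let $X'_\eta$ tend to $e_1(\eta^T,1)R$.
Then $f[\uu_\xi,\uu'_\eta]\to M[\xi,\eta]\,e_1e_1^T$.
Hence $\|K_f(W)\|\to\|W\circ M\|$ for every $W$.

{\em (ii) The weights.}
Let $Z$ be the $h$-th tensor power of the unitary matrix $\frac1{\sqrt2}\left(\begin{smallmatrix}1&\im\\ \im&1\end{smallmatrix}\right)$.
Thus $Z[\xi,\eta]=2^{-h/2}\,\im^{m}$, where $m$ is the number of coordinates in which $\xi$ and $\eta$ differ.
Put $W[\xi,\eta]=Z[\xi,\eta]/\overline{M[\xi,\eta]}$.
Then $\overline W\circ M=\overline Z$ has norm $1$.

Let $O[\xi,\eta]$ equal $1$ if $\xi^T\eta=0$, and $0$ otherwise.
As $\delta\to0$,
\[
  W\circ M\ \longrightarrow\ Z-2\,Z\circ O=Z-2^{1-h/2}\,\im^{h/2}\,O .
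\]
Every row of $O$ sums to $\binom h{h/2}\ge2^h/\sqrt{2h}$.
The limit therefore has norm at least $\sqrt{2^{h+1}/h}-1$.

{\em (iii) Conclusion.}
Let $A=A(\gamma W)\oplus\Lambda$ and $B=A(\gamma\overline W)\oplus\Lambda$, so that $A\sim B$ by Lemma~\ref{lem:conj}.
Choose first $\delta$ small, then the matrices $X_\xi$ and $X'_\eta$ close to their limits, and finally $\gamma$ large.
The claim follows from Lemma~\ref{lem:large} and the strict inequality (\ref{eq:h}).
\end{proof}

\subsection{Transient growth}

By the Kreiss matrix theorem \cite{TE}, the pseudospectra determine $\sup_m\|A^m\|$ to within a factor $eN$.
Proposition~\ref{prop:FBR} reduces the factor to $\sqrt N$ when all of the singular values are known.
The next result shows that an uncertainty of order at least $N^{1/4}$ remains.

\begin{thm}[Peak of the Powers]
\label{thm:peak}
Let $n$ be odd, $N\ge n(n+5)/2$, and $0<\theta<1$.
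There are $N\times N$ matrices $A\sim B$, with spectral radius less than $1$, such that
\[
  \sup_{m\ge0}\|A^m\|>\theta\sqrt n\,\sup_{m\ge0}\|B^m\|.
\]
\end{thm}

\begin{proof}
Let $\omega=e^{2\pi\im/n}$, $\gamma\ge1$ and $0\le j,k\le n-1$.
The first layer consists of the scalar units $\omega^k$.
The $j$-th unit of the second layer is $(J_j,e_0)$, on a space with orthonormal basis $e_0,\dots,e_{j+1}$, where
\[
  J_je_a=e_{a+1}\quad(a<j),\qquad J_je_j=\gamma e_{j+1},\qquad J_je_{j+1}=0 .
\]
The total size is $n(n+5)/2$, and we pad with zeros up to size $N$.
Let $W[j,k]=\omega^{jk}$, $A=A(\gamma W)$ and $B=A(\gamma\overline W)$.
Then $A\sim B$ by Lemma~\ref{lem:conj}.

The $(j,k)$ block in the lower left corner of $A^m$ is
\[
  \gamma\,W[j,k]\sum_{a=0}^{m-1}\omega^{k(m-1-a)}J_j^ae_0 .
\]
At most $n+1$ terms are nonzero.
The term $a=j+1$ is present when $m\ge j+2$, and it contributes the entry $\gamma^2W[j,k]\,\omega^{k(m-j-2)}$.
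All other entries of $A^m$ are $O(\gamma)$, uniformly in $m$.
The same holds for $B^m$ with $\overline W$ in place of $W$.

For $A^m$ the large entries are $\gamma^2\omega^{k(m-2)}$.
At $m=n+1$ they form $n$ equal rows, so $\|A^{n+1}\|=\gamma^2n+O(\gamma)$.
For $B^m$ they are $\gamma^2\omega^{k(m-2-2j)}$.
Since $n$ is odd, these rows are orthogonal, so $\sup_m\|B^m\|\le\gamma^2\sqrt n+O(\gamma)$.
For large $\gamma$ we obtain $\|A^{n+1}\|>\theta\sqrt n\,\sup_m\|B^m\|$.

Finally, multiply $A$ and $B$ by a number slightly less than $1$.
This preserves both the inequality and the relation $A\sim B$, and it makes the spectral radius less than $1$.
\end{proof}

\section{The Bound $\sqrt{N-2}$ Is Sharp Only in Dimension Four}
\label{sec:upper}

We now turn to the upper bound in (\ref{eq:old}).
The additional information that we use is that the Frobenius norms agree for all polynomials in $p(A)$ and $p(B)$ at once.

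\begin{thm}[Upper Bounds]
\label{thm:upper}
(i) For every $N\ge5$ we have $\Gamma_N<\sqrt{N-2}$.

\noindent(ii) For every $N\ge2$ we have $\Gamma_N^2\le N-\frac13\sqrt N+\frac18\log N+1$.
\end{thm}

The estimate of the adjugate in the proof of (ii) is modeled on Carleman's classical resolvent inequality.

\begin{proof}
Let $A\sim B$, $S=p(A)$ and $T=p(B)$.
If $T=0$ then $S=0$, so we may normalize $\|T\|=1$.
By Proposition~\ref{prop:FBR}, $S$ and $T$ have the same characteristic polynomial, and
\begin{equation}\label{eq:allq}
  \|q(S)\|_F=\|q(T)\|_F\qquad\mbox{for every polynomial $q$.}
\end{equation}
In particular $\|S\|\le\sqrt N$.

{\em (i)} By Proposition~\ref{prop:RW}, $\Gamma_N^2\le N-2$.
Suppose that equality holds.
By compactness, some sequence of pairs as above converges to a pair $(S,T)$ with $\|S\|^2=N-2$ and $\|T\|=1$.
The equality of the characteristic polynomials, the identities (\ref{eq:allq}), and the identities of Proposition~\ref{prop:RW}(i) all pass to the limit.
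By Proposition~\ref{prop:RW}(ii), $\rank S=1$ and $\rank T=N-2$.

Now $S^2=\lambda S$ with $\lambda=\tr S=\tr T$, and (\ref{eq:allq}) gives $T^2=\lambda T$.
If $\lambda\ne0$, then $T/\lambda$ is a projection with trace $1$, so $\rank T=1$.
If $\lambda=0$, then $\rank T\le N/2$.
Both are impossible for $N\ge5$.

{\em (ii)} Put $\delta=N-\|T\|_F^2\ge0$ and $\eta=\|S\|_F^2-\|S\|^2\ge0$.
Then $\|S\|^2=N-\delta-\eta$.
Let $k=\lfloor3\delta\rfloor+1$.
We claim that
\begin{equation}\label{eq:claim}
  N\log2\le k\,\big(8\eta+\log(10eN)\big).
\end{equation}
This is clear if $k\ge N$, so assume that $k<N$.
Let $\langle\cdot\rangle$ denote the mean over the circle $|z|=4$, and set
\[
  a_T(z)=\|\adj(\Id-zT)\|=\prod_{j<N}s_j(\Id-zT),\qquad\Delta(z)=\det(\Id-zT).
\]
Define $a_S$ in the same way.

We first bound $a_T$ from below.
Each singular value of $T$ below $3/4$ contributes more than $1/3$ to $\delta$, so there are at most $k$ of them.
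By (\ref{eq:weyl}), $s_j(\Id-zT)\ge4s_j(T)-1\ge2$ for $j\le N-k$ and $|z|=4$.
Away from the zeros of $\Delta$, the smallest singular value of $\Id-zT$ is $|\Delta|/a_T$.
Hence $|\Delta|\ge2^{N-k}(|\Delta|/a_T)^k$, that is, $a_T^k\ge2^{N-k}|\Delta|^{k-1}$.
Jensen's formula gives $\langle\log|\Delta|\rangle\ge\log|\Delta(0)|=0$, and so
\begin{equation}\label{eq:lowadj}
  (N-k)\log2\le k\,\langle\log a_T\rangle .
\end{equation}

Next we bound $a_T$ from above.
By the Cayley--Hamilton theorem, $\adj(\Id-zT)$ is a polynomial in $T$ whose coefficients depend only on $z$ and the characteristic polynomial.
Thus (\ref{eq:allq}) gives $a_T\le\sqrt N\,a_S$.
Remove the leading term from the singular value decomposition of $S$, leaving a matrix $E$ with $\|E\|_F^2=\eta$.
By (\ref{eq:weyl}), $s_{j+1}(\Id-zS)\le s_j(\Id-zE)$ and $s_1(\Id-zS)\le5\sqrt N$.
Using $\log s\le(s^2-1)/2$, we find
\[
  \log a_S\le\log(5\sqrt N)+\tfrac12\big(\|\Id-zE\|_F^2-N+2\big).
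\]
The mean of $\|\Id-zE\|_F^2$ is $N+16\eta$.
Therefore $\langle\log a_T\rangle\le\log(5eN)+8\eta$.
Together with (\ref{eq:lowadj}), this proves (\ref{eq:claim}).

Since $k\le3\delta+1$, the inequality of arithmetic and geometric means turns (\ref{eq:claim}) into
\[
  N\log2\le24\big(\delta+\tfrac13\big)\big(\eta+\tfrac18\log(10eN)\big)
  \le6\big(\delta+\eta+\tfrac13+\tfrac18\log(10eN)\big)^2 .
\]
We have $\sqrt{(\log2)/6}>\frac13$ and $\frac13+\frac18\log(10e)<1$.
Hence $\delta+\eta\ge\frac13\sqrt N-\frac18\log N-1$, as required.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The singular values of all the shifts of an $N\times N$ matrix determine the Frobenius norm of each of its functions.
We have shown that, in the worst case and up to an absolute constant, they give no better control of the operator norm than this fact implies.
The only exceptions are the fractional linear functions.
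The mechanism is that the crossings of singular value branches record the moduli of a weak coupling and lose its phases.

We have not found the exact value of $\Gamma_N$ for $N\ge5$: asymptotically, $\Gamma_N^2/N$ lies between $1/2$ and $1$.
Theorem~\ref{thm:proj} shows that spectral projections cannot improve the lower bound.
We also do not know whether the logarithm in Theorem~\ref{thm:simple} is necessary, or where between $1/4$ and $1/2$ the correct exponent for the peak of the powers lies.

\end{document}
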